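# Backpropagation without Reverse Links: The Round Complexity of Exact Iterative Differentiation over Directed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

On one machine, or over bidirectional links, the gradient of a computation costs a constant multiple of the computation. Iterative differentiation in bilevel optimization rests on this fact. Over directed graphs, however, the reverse sweep needs links that do not exist. We determine the resulting cost for every strongly connected digraph. Consider $K$-round programs on $n$ agents whose links carry $m\ge\mathrm{poly}(n,K)$ real numbers per round. Up to a factor $O(\log^4 n)$, the worst-case number of rounds needed for all agents to obtain exact gradients in their private hyperparameters is the value of an explicit linear program. Backpropagation along optimized return paths attains the upper bound. The lower bound holds for every protocol that is continuously differentiable and correct on some open set of inputs, so it covers forward mode, inversion, recomputation and network coding. Both bounds extend to time-varying graphs whose links recur within bounded intervals. For Push–Pull over arbitrary sequences of strongly connected digraphs, in sufficiently high dimension, exact differentiation takes $\Theta(n)$ times as many rounds as training in the worst case. The lower bound already holds for least-squares data hyper-cleaning on a directed ring.

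## 1. Introduction

In decentralized optimization, agents minimize a sum of private losses by exchanging messages with neighbors. One-way links are handled by push-sum methods (Nedić & Olshevsky, 2015) and by Push–Pull (Xin & Khan, 2018; Pu et al., 2021). Push–Pull also tolerates a changing topology (Saadatniaki et al., 2020), and recent methods dispense with knowledge of out-degrees (Liang et al., 2025).

Ma et al. (2026) brought hyperparameter tuning to this setting. Their algorithm FAB combines Push–Pull with the value-function penalty method (Kwon et al., 2023). They compare it with baselines that apply iterative differentiation (ITD; Franceschi et al., 2018) to a decentralized solver. They also observe that the sample weights in data hyper-cleaning are private to each agent, so FAB needs only about twice the communication of Push–Pull.

The corresponding cost of ITD is less clear. Its usual justification is the *cheap gradient principle*: reverse-mode differentiation costs a constant multiple of evaluation (Baur & Strassen, 1983; Griewank & Walther, 2008). But if training sends a vector from $u$ to $v$, reverse mode sends its cotangent from $v$ to $u$. A directed network need not have this link.

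### 1.1. A Motivating Example

On the directed ring $1\to2\to\cdots\to n\to1$, returning one cotangent takes $n-1$ rounds. This detour is sometimes avoidable.

Suppose that a running sum is passed from agent $1$ to agent $n$, and agent $i$ applies a private linear loss $\gamma_i$ to the sum it receives. The cotangent of agent $i$'s message is $c_i=\gamma_{i+1}+\cdots+\gamma_n$. Returning the cotangents one after another takes $(n-1)^2$ rounds. Instead, one lap computes $c_1$, and a second lap computes $c_i=c_{i-1}-\gamma_i$. This takes fewer than $2n$ rounds.

Counting the hops of backpropagation therefore does not bound the cost of differentiation from below. One has to exclude every algebraic shortcut.

### 1.2. Contributions

We study the following question. *Given a directed network, how many rounds does it take to differentiate a computation that runs on it?*

(i) We define a linear program $\Lambda_K(G)$ that balances congestion against delay accumulated along dependency chains. For sufficiently wide messages, **R**outed **B**ack**P**ropagation (RBP) differentiates every smooth $K$-round program within $6\Lambda_K(G)$ rounds.

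(ii) We prove that RBP is worst-case optimal within $O(\log^4n)$ on *every* strongly connected digraph and for *every* $K$ (Theorem 3.3). The comparison is with all exact protocols that are $C^1$ on some open set, for message width at least a fixed polynomial in $n$ and $K$. Local computation and memory are unrestricted.

(iii) Under the network assumptions of Ma et al., exact differentiation of $K\ge3$ Push–Pull steps takes $\Theta(nK)$ rounds in the worst case, in sufficiently high dimension (Theorem 3.6). The lower bound applies to the same class of protocols and uses strongly convex least-squares losses.

### 1.3. Related Work and Challenges

**Bilevel optimization.** Terashita & Hara (2022) compute implicit hypergradients over time-varying digraphs using push-sum. Like FAB, they differentiate the solution of the training problem and avoid unrolling the solver. Recent bilevel lower bounds count oracle calls (Chen et al., 2026; Pan & Yang, 2026). Krylov et al. (2024) propagate cotangents forward by inverting Jacobians, as in Section 1.1.

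**Communication lower bounds.** Smooth real-valued protocols go back to Abelson (1980) and Luo & Tsitsiklis (1993). Sequential dependence is the subject of pointer chasing (Nisan & Wigderson, 1993) and of the finite-field matrix-chain bound of Langberg et al. (2019).

**Routing and coding.** For independent messages, information-theoretic cut bounds are known on directed cycles (Harvey et al., 2006) and for symmetric directed demands (Kamath et al., 2014). Haeupler et al. (2020) use moving cuts to show that coding improves completion time by at most a polylogarithmic factor in *undirected* graphs. We combine their moving cuts with directed region growing (Seymour, 1995; Klein et al., 1997). Directed decompositions with a separation guarantee also appear in Haeupler et al. (2025). These results do not treat messages that must be computed from one another.

**Technical challenges.**

*1) A general protocol has no reverse sweep.* It may transmit functions of its Jacobians long before any cotangent is available. We show that it nevertheless defines a release time and a delivery time for each cotangent of a suitable program. Private low-rank Jacobians force this order and also prevent the shortcut of Section 1.1.

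*2) Bandwidth and delay interact.* Short return paths can have little capacity, while wide ones can be long. Section 4 gives a graph where the separate bandwidth and distance bounds are both $O(K)$, but the true cost is $\widetilde\Theta(\sqrt n\,K)$.

**Notation.** Throughout, $G=([n],E)$ has $n\ge2$ agents and no loops, $\mathrm{dist}$ is directed hop distance, and $L=\lceil\log_2(8n)\rceil$.

**Definitions.** (1) A *journey* is a directed path whose links are assigned strictly increasing rounds. (2) A *ranking* assigns integers to some or all agents. A link $(u,v)$ between ranked agents is *ascending* if $\mathrm{rk}(u)<\mathrm{rk}(v)$ and *descending* if $\mathrm{rk}(u)>\mathrm{rk}(v)$.

## 2. Methodology

Agent $i$ holds a private hyperparameter vector $x_i$ of arbitrary finite dimension. Its *view* consists of $x_i$ and all messages received so far.

In each round of a *program of width $m$*, every agent sends a vector in $\mathbb R^m$ on each outgoing link, as a $C^2$ function of its view. After $K$ rounds, agent $i$ evaluates a $C^2$ loss $f_i$ of its view. This defines

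$$\mathcal F(x)=\sum_{i=1}^n f_i,\qquad x=(x_1,\dots,x_n).$$

A *gradient protocol* uses the same links and the same width, and ends with each agent $i$ outputting $\nabla_{x_i}\mathcal F(x)$. It may be tailored to $G$ and to the program, and it need not run the program.

### 2.1. The Proposed Method

A *return routing* $\pi$ assigns to each link $e=(u,v)$ a distribution $\pi_e$ on directed paths from $v$ to $u$. Let $\mathrm{len}_e$ be its mean path length, and set

$$\mathrm{cong}(\pi)=\max_{e'\in E}\sum_{e\in E}\Pr_{\mathsf p\sim\pi_e}[e'\in\mathsf p],\qquad \mathrm{del}_K(\pi)=\max_{\text{walks }e_1,\dots,e_K}\sum_{j=1}^K\mathrm{len}_{e_j}.$$

Define

$$\Lambda_K(G)=\min_\pi\{K\,\mathrm{cong}(\pi)+\mathrm{del}_K(\pi)\}.\tag{1}$$

This is a linear program of size polynomial in $n$ and $K$. Represent each $\pi_e$ by a unit flow, and bound walk lengths by variables $p_u^{k+1}\ge p_v^k+\mathrm{len}_{(u,v)}$ with $p^0=0$. By flow decomposition, some optimal routing uses at most $n^4$ paths in total. Fix such a routing and put $\Gamma=\lceil4\,\mathrm{cong}(\pi)\rceil$.

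**Algorithm 1 (RBP).**

- **Step 1: Forward sweep.** Run the program and store the views.
- **Step 2: Return channels.** Let $\pi'_e$ be $\pi_e$ conditioned on length at most $2\,\mathrm{len}_e$. Along each path $\mathsf p$ in its support, reserve $\lceil m\pi'_e(\mathsf p)/\Gamma\rceil$ coordinates per round for $e$.
- **Step 3: Reverse sweep.** Each agent $v$ processes $k=K,\dots,1$ at its own pace. It waits for the cotangents of its outgoing messages of rounds later than $k$. It then computes the cotangents of its incoming messages of round $k$ and feeds them into their return channels over $\Gamma$ rounds. When all its cotangents have arrived, it obtains $\nabla_{x_v}\mathcal F$ by the chain rule.

## 3. Complexity Analysis

### 3.1. Assumptions

**Assumption 3.1 (Communication graph).** $G$ is strongly connected.

**Assumption 3.2 (Protocols).** There is a nonempty open set of inputs on which the protocol is exact, and on which every message and output is a $C^1$ function of the agent's view.

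Assumption 3.2 includes every exact protocol built from a bounded number of arithmetic operations and comparisons, because the comparisons have constant outcomes on some open set. Some regularity is necessary, since otherwise one real number could encode an entire input.

Two simpler graph quantities will also appear:

$$\ell_K(G)=\max_{\text{walks }i_0\to\cdots\to i_K}\sum_{j=1}^K\mathrm{dist}(i_j,i_{j-1}),\qquad \psi(G)=\max_{\mathrm{rk}}\frac{\#\text{ascending links}}{\#\text{descending links}}.$$

The second maximum is over nonconstant rankings of all agents.

### 3.2. Near-Optimality of RBP

Let $\mathcal T(G,K)$ be the least $T$ such that every $K$-round program of width $m$ has a $T$-round gradient protocol.

**Theorem 3.3.** *Under Assumptions 3.1 and 3.2, for every $K\ge1$ and $m\ge80n^9K^4$,*

$$\max\left\{\frac{\Lambda_K(G)}{220L^4},\ \ell_K(G),\ \frac{K\psi(G)}2\right\}\le\mathcal T(G,K)\le6\Lambda_K(G).$$

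*RBP attains the upper bound on all inputs. A single polynomial program witnesses all three lower bounds.*

**Impact of the topology.** In this model, gradients have polylogarithmic overhead on a family of graphs exactly when $\Lambda_K(G)/K$ is polylogarithmic.

**Impact of time variation.** Programs and protocols over a graph sequence are defined in the same way, using only the links present in each round.

**Corollary 3.4.** *In the setting of Theorem 3.3, let the network be a sequence of subgraphs of $G$ in which every link of $G$ appears at least once in any $C\le K$ consecutive rounds. The worst-case cost of differentiating a $K$-round program lies between $\Lambda_K(G)/(440CL^4)$ and $6C\Lambda_K(G)$.*

**Impact of finite precision.** The bandwidth bound survives approximation and randomization, by the standard information-theoretic cut argument.

**Proposition 3.5.** *Under Assumption 3.1, suppose that links carry $\beta m$ bits per round. There are a bilinear $K$-round program of width $m$ and an input distribution with the following property. Any randomized protocol that estimates each $m$-dimensional block of the gradient with relative mean-square error at most $\varepsilon^2<1$ needs at least $K\psi(G)\log_2(1/\varepsilon)/\beta$ rounds.*

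### 3.3. The Cost of Differentiating Push–Pull

Let $A^k$ and $B^k$ be row- and column-stochastic matrices whose positive entries correspond to the diagonal and to the current links. Push–Pull starts from $y^0=0$ and $s^0=d^0$, and runs

$$y^{k+1}=A^ky^k-\eta s^k,\qquad s^{k+1}=B^ks^k+d^{k+1}-d^k,\qquad d_i^k=\nabla_yg_i(x_i,y_i^k).\tag{2}$$

For $y_i\in\mathbb R^d$, it has width $m=2d$. ITD differentiates $\mathcal F_K(x)=\frac1n\sum_if_i(y_i^K)$. In least-squares data hyper-cleaning, $f_i$ is a squared validation loss and

$$g_i(x_i,y)=\frac12\sum_jx_{ij}\big(\langle\phi_{ij},y\rangle-\zeta_{ij}\big)^2+\frac\mu2\|y\|^2,\qquad x_{ij}\in(0,1).\tag{3}$$

**Theorem 3.6.** *Let $K\ge3$ and $d\ge40n^3K^3$.*

*(a) Fix a strongly connected graph $G$, compatible mixing matrices, and $\eta,\mu>0$. There is an instance of (3), with $\mu I\preceq\nabla^2_{yy}g_i\preceq(\mu+2)I$, on which every gradient protocol satisfying Assumption 3.2 needs at least $\ell_J(G)$ rounds, where $J=\lfloor(K-1)/2\rfloor$. On the directed ring this is $(n-1)J$.*

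*(b) Fix any sequence of strongly connected digraphs and any $C^3$ losses. Suppose that agent $i$ knows $n$, its index, row $i$ of the current $A^k$ and column $i$ of the current $B^k$. Without knowledge of future graphs, a randomized protocol computes all $\nabla_{x_i}\mathcal F_K$ exactly, with probability one, within $6nK$ rounds.*

Thus the factor $n$ cannot be removed by a better implementation of exact ITD. The value-function method avoids it by pursuing a different target, an approximation to the hypergradient of the limiting problem. That requires two lower-level solutions and no reverse sweep. The gradient in our instance can be exponentially small in $K$, so part (a) does not exclude cheap approximations with small absolute error.

## 4. Examples

Theorem 3.3 gives the following values.

| Network | $\mathcal T(G,K)$ |
|---|---|
| Connected bidirectional graph | between $K$ and $2K$ |
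| Directed $\sqrt n\times\sqrt n$ torus | $\Theta(\sqrt n\,K)$ |
| Directed ring | between $(n-1)K$ and $nK$ |
| All links $i\to j$ with $i<j$, plus $n\to1$ | $\Theta(n^2K)$ |

The first three lower bounds are $\ell_K$, and the upper bounds come from shortest return paths. The last graph has $\psi\ge\binom n2$. It is extremal, because always $\Lambda_K\le2n^2K$.

**A graph on which both simple bounds fail.** Take a directed cycle on $p\ge3$ hubs. Add a link $o\to o'$, a link from every hub to $o$, and a link from $o'$ to every hub. Alongside each link so far, add a private bidirectional path of length $p$. Then $n=\Theta(p^2)$.

Every link has a return path of length at most $3$, so $\ell_K\le3K$. The private paths give a routing of congestion $2$, so $\psi\le2$. However, every return path for a cycle link either uses $o\to o'$ or has length at least $p-1$. Hence any routing has congestion at least $p/2$, or mean return length at least $(p-1)/2$ around the cycle. It follows that $\Lambda_K=\Theta(pK)$ and $\mathcal T=\widetilde\Theta(\sqrt n\,K)$.

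## 5. Conclusion

For wide messages and locally smooth exact protocols, the linear program (1) determines the worst-case cost of differentiation on every strongly connected digraph, up to a polylogarithmic factor. We have not removed that factor or proved the full bound for approximate gradients. For graph sequences without recurring links, our results give the worst case for Push–Pull, but no characterization for each sequence.

## Appendix A. Proof of Theorem 3.3

### A.1. Preliminaries

Fix a $T$-round protocol that satisfies Assumption 3.2 on an open set $\Omega$. Let $V_i^t(x)$ be agent $i$'s view after round $t$, and let $Y^t(x)$ list all messages through round $t$. The transcript $Y^T$ has at most $S:=n^2Tm$ coordinates.

A direction $\xi$ in input space *disturbs* a message if the derivative of that message along $\xi$ is nonzero. By the chain rule, this requires that $\xi$ change the sender's input or disturb a message that the sender received earlier.

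For a $C^1$ map $h$ of the input, define the *uncertainty*

$$\mathrm{unc}_i^t(h)=\dim Dh(\ker DV_i^t).$$

Every output of agent $i$ has $\mathrm{unc}_i^T=0$.

The rank of a continuous matrix-valued function is constant on some nonempty open subset of any nonempty open set. We use finitely many such functions:

$$DV_i^t,\qquad (DV_i^t,Dh),\qquad D_PY^t,\qquad \Xi\mapsto(D_PY^t[\Xi],\Xi h),$$

where $h$ ranges over the maps, and $P$ over the matrix blocks of the input, considered below. Shrink $\Omega$ so that all of them have constant rank, and fix a base point in $\Omega$.

### A.2. Proof Sketch

**Step 1: Extracting a schedule.** An agent cannot send much about a private matrix–vector product before it has learned the vector. This gives each cotangent of a hard program a time interval, and these intervals obey the precedence constraints of backpropagation.

**Step 2: Turning information into paths.** The cotangents whose intervals lie in a common window satisfy a cut inequality. A directed decomposition converts this inequality into short paths of low congestion.

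**Step 3: Averaging.** Averaging these paths over the $K$ rounds gives a feasible routing in (1).

### A.3. The Upper Bound

By Markov's inequality, $\pi'_e\le2\pi_e$. The reservations on a link therefore total at most $2m\,\mathrm{cong}(\pi)/\Gamma+n^4\le m$. A cotangent of $e$ arrives within $\Gamma+2\,\mathrm{len}_e$ rounds after its transmission starts.

Let $t_v^j$ be the time in the reverse sweep at which $v$ starts sending the cotangents of round $K+1-j$, and let $t_v^{K+1}$ be its finishing time. Then $t^1_v=0$ and

$$t_u^{j+1}\le\Gamma+\max\Big\{t_u^j,\ \max_{e=(u,v)}(t_v^j+2\,\mathrm{len}_e)\Big\}.$$

Every shorter walk extends to one with $K$ links, so the sweep ends by time $K\Gamma+2\,\mathrm{del}_K(\pi)$. Since $\mathrm{cong}(\pi)\ge1$, both sweeps together take at most $6\Lambda_K$ rounds. ∎

### A.4. Two Lemmas on Private Matrices

**Lemma A.1.** *Let $P\in\mathbb R^{p\times r}$ be part of $x_v$. Suppose that $h:\Omega\to\mathbb R^r$ has $\mathrm{unc}_v^t(h)=j\ge1$, where $t<T$. There is a space $Z$ of perturbations of $P$, with $\dim Z\ge p-S/j$, that disturbs no message through round $t+1$ and on which $\Xi\mapsto\Xi h$ is injective.*

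*Proof.* Let $\mathcal K=\ker D_PY^{t+1}$, which has codimension at most $S$. By induction over rounds, $\Xi\in\mathcal K$ if and only if the partial derivatives in $P$ of $v$'s message functions, through round $t+1$, vanish on $\Xi$. Hence $\mathcal K$ depends only on $V_v^t$. By the choice of $\Omega$, the number $\Delta=p-\dim(\mathcal Kh)$ is constant on $\Omega$.

Near the base point, the level set of $V_v^t$ is a manifold with tangent space $\ker DV_v^t$. The span of the values of $h$ on it contains $Dh(\ker DV_v^t)$. So $h$ takes $j$ linearly independent values $h_1,\dots,h_j$ there, all with the same $\mathcal K$.

The map $\Xi\mapsto(\Xi h_1,\dots,\Xi h_j)$ is onto $\mathbb R^{pj}$ and sends $\mathcal K$ into a subspace of codimension $j\Delta$. Thus $j\Delta\le S$. Take $Z$ to be a complement in $\mathcal K$ of the kernel of $\Xi\mapsto\Xi h$. ∎

**Lemma A.2.** *Let $Q\in\mathbb R^{r\times m}$ be part of $x_v$, let $c:\Omega\to\mathbb R^m$ not depend on $Q$, and put $j=\mathrm{unc}_v^t(Qc)$. Then*

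$$(r-j)\big(\mathrm{unc}_v^t(c)-j\big)\le S.$$

*Proof.* Vary only $Q$, keeping $Y^T$ fixed. By the constant rank theorem, this defines locally a manifold $\mathcal M$ of codimension at most $S$ in $\mathbb R^{r\times m}$.

We claim that $\ker DV_v^t$ is constant along $\mathcal M$. By induction over rounds, $\xi$ lies in this kernel exactly when $\xi_v=0$ and the linearized protocol, *with $v$'s outgoing messages replaced by zero*, delivers only zeros to $v$ through round $t$. This condition involves only the Jacobians of the other agents' message functions. Their views are constant along $\mathcal M$, which proves the claim.

Since $c$ does not depend on $Q$, the space $U=Dc(\ker DV_v^t)$ is also constant along $\mathcal M$. Directions in the kernel leave $Q$ unchanged, so $\mathrm{rank}(Q|_U)=j$ on $\mathcal M$. The matrices with this property form a manifold of codimension $(r-j)(\dim U-j)$, and it contains $\mathcal M$. ∎

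### A.5. The Hard Program and Its Schedule

All claimed lower bounds are at most $2n^2K$. We may therefore assume $T\le2n^2K$, so that $S\le2n^4Km$. Put $r=20n^6K^2\le m/4$.

A *transmission* $\alpha=(u\to v,k)$ is a link together with a round of the program. Write $u_\alpha$ and $v_\alpha$ for its endpoints. Write $\alpha\prec\alpha'$ if $\alpha'$ is sent by $v_\alpha$ in a later round. There are at most $n^2K$ transmissions and $n^3K^2$ such pairs.

Agent $u_\alpha$ holds $\theta_\alpha\in\mathbb R^m$. Agent $v_\alpha$ holds $\gamma_\alpha\in\mathbb R^m$ and, for each $\alpha'\succ\alpha$, matrices $P_{\alpha\alpha'}\in\mathbb R^{m\times r}$ and $Q_{\alpha\alpha'}\in\mathbb R^{r\times m}$. The messages and the objective are

$$\sigma_{\alpha'}=\theta_{\alpha'}+\sum_{\alpha\prec\alpha'}(P_{\alpha\alpha'}Q_{\alpha\alpha'})^\top\sigma_\alpha,\qquad \mathcal F=\sum_\alpha\langle\gamma_\alpha,\sigma_\alpha\rangle.$$

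Agent $u_\alpha$ must output $c_\alpha=\nabla_{\theta_\alpha}\mathcal F$, which satisfies

$$c_\alpha=\gamma_\alpha+\sum_{\alpha'\succ\alpha}P_{\alpha\alpha'}h_{\alpha\alpha'},\qquad h_{\alpha\alpha'}=Q_{\alpha\alpha'}c_{\alpha'}.\tag{4}$$

Define the *delivery time* and the *release time* by

$$\delta_\alpha=\min\{t:\mathrm{unc}_{u_\alpha}^t(c_\alpha)\le m/2\}\le T,\qquad \rho_\alpha=\max_{\alpha'\succ\alpha}\delta_{\alpha'},$$

where an empty maximum is $0$.

**Lemma A.3.** *For each $\alpha$ there is a space $Z_\alpha$ of perturbations of $\gamma_\alpha$ and the matrices $P_{\alpha\alpha'}$, with $\dim Z_\alpha\ge m-2S/r$, that disturbs no message through round $\rho_\alpha$ and on which $Dc_\alpha$ is injective.*

*Proof.* If $\rho_\alpha=0$, take all perturbations of $\gamma_\alpha$. Otherwise put $t=\rho_\alpha-1$. Some $\alpha'\succ\alpha$ has $\mathrm{unc}_{v_\alpha}^t(c_{\alpha'})>m/2$. By Lemma A.2,

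$$\mathrm{unc}_{v_\alpha}^t(h_{\alpha\alpha'})\ge r-4S/m\ge r/2.$$

Apply Lemma A.1 to $P_{\alpha\alpha'}$ and $h_{\alpha\alpha'}$. By (4), a perturbation $\Xi$ of this matrix changes $c_\alpha$ by $\Xi h_{\alpha\alpha'}$. ∎

A transmission *lies in* the window $(t_0,t_1]$ if $t_0\le\rho_\alpha$ and $\delta_\alpha\le t_1$. A set $F$ of link–round pairs *blocks* a ranking in this window if it meets every journey in the window from a ranked agent to an agent of smaller rank. Rounds after $T$ are idle.

**Lemma A.4 (Cut inequality).** *If $F$ blocks a ranking in a window, then at most $2|F|$ transmissions lying in that window use ascending links.*

*Proof.* Suppose that there are $s>2|F|$ of them. Their spaces $Z_\alpha$ involve disjoint coordinates. On $\xi=\sum_\alpha\xi_\alpha$ in their direct sum, impose these linear conditions:

1. No message in $F$ is disturbed.
2. $Dh_{\alpha\alpha'}\xi=0$ for every pair $\alpha\prec\alpha'$.
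3. For each of the $s$ transmissions, $Dc_\alpha\xi$ is orthogonal to $U_\alpha=Dc_\alpha(\ker DV_{u_\alpha}^{\delta_\alpha})$.

Since $\dim U_\alpha\le m/2$, the solution space has dimension at least

$$s\Big(m-\frac{2S}r\Big)-m|F|-n^3K^2r-\frac{sm}2\ \ge\ \frac m2-\frac m5-\frac m4>0.$$

Take a nonzero solution. Among the transmissions with $\xi_\alpha\ne0$, choose one for which $v_\alpha$ has least rank. Every agent whose input is perturbed then has larger rank than $u_\alpha$.

No message through round $t_0$ is disturbed. A disturbed message that reaches $u_\alpha$ by round $t_1$ would therefore trace back to a perturbed agent along a journey in the window. By condition 1 this journey would avoid $F$, which is impossible. Thus $\xi\in\ker DV_{u_\alpha}^{\delta_\alpha}$, so $Dc_\alpha\xi\in U_\alpha$. Condition 3 gives $Dc_\alpha\xi=0$.

On the other hand, (4) and condition 2 give $Dc_\alpha\xi=Dc_\alpha\xi_\alpha\ne0$. ∎

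Apply the lemma with only $u_\alpha$ and $v_\alpha$ ranked, $F=\emptyset$, and the window $(\rho_\alpha,\max\{\rho_\alpha,\delta_\alpha\}]$. It shows that this window contains a journey from $v_\alpha$ to $u_\alpha$. Hence

$$\delta_\alpha-\rho_\alpha\ge\mathrm{dist}(v_\alpha,u_\alpha)\ge1.$$

Along a chain $\alpha_1\prec\alpha_2\prec\cdots$, the intervals $(\rho_{\alpha_j},\delta_{\alpha_j}]$ are disjoint. Therefore

$$\sum_j(\delta_{\alpha_j}-\rho_{\alpha_j})\le T.\tag{5}$$

This proves $T\ge\ell_K(G)\ge K$. Ranking all agents and letting $F$ consist of the descending links in all $T$ rounds proves $T\ge K\psi(G)/2$.

### A.6. From Cuts to Paths

Consider a window of length $H$, number its rounds $1,\dots,H$, and put $D=20L^2H$. Subdivide the links of $G$ with any number of *dummy* vertices, and let $\mathsf d$ be hop distance in the subdivided graph. A journey still crosses a whole link, with its dummies, in one round. Give each dummy weight $1$ and each agent weight at least $w_0>0$.

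**Lemma A.5.** *Suppose that the total weight $w$ is less than $2^Lw_0$. There are a ranking and a set $F$ that blocks it such that:*

*(a) agents $u,v$ of equal rank satisfy $\mathsf d(u,v)\le D$;*

*(b) if $\mathrm{rk}(u)>\mathrm{rk}(v)$, then $\mathsf d(u,v)>H$;*

*(c) the cost, defined as $|F|$ plus the weight of the unranked agents, is less than $w/8$.*

*Proof.* Put $\epsilon=1/(10L)$. We prove the following by induction on $|W|$. If a vertex set $W$ has $\mathrm{wt}(W)<2^qw_0$ for an integer $0\le q\le L$, then its agents have a ranking satisfying (a) and (b), blocked for all journeys inside $W$, of cost at most

$$\big((1+\epsilon)^q-1\big)\mathrm{wt}(W).$$

Distances always refer to the whole subdivided graph. The lemma follows because $e^{1/10}-1<1/8$.

If all distances between agents of $W$ are at most $D$, give them one rank. Otherwise choose agents $u,v\in W$ with $\mathsf d(u,v)>D$. The out-ball of $u$ and the in-ball of $v$, both of radius $D/2$, are disjoint. One of them contains at most half the weight of $W$. After reversing links, time and ranks if necessary, assume that it is the out-ball.

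*Choosing a shell.* Put $\varphi=\mathsf d(u,\cdot)$. Since $(1+\epsilon)^{10L^2}\ge2^L$, the balls of radii $0,H,\dots,10L^2H$ cannot grow in weight by more than the factor $1+\epsilon$ at every step. Hence, for some multiple $R$ of $H$ with $R+H\le D/2$, the subsets

$$I=\{\varphi\le R\},\qquad N=\{R<\varphi\le R+H\},\qquad O=\{\varphi>R+H\}$$

of $W$ satisfy $\mathrm{wt}(N)\le\epsilon\,\mathrm{wt}(I)$.

*The moving cut.* For each dummy $z\in N$, put its link, at round $\varphi(z)-R$, into a set $F_0$. We claim that a journey inside $W$ that avoids $F_0$ never visits $O$ after visiting $I$.

Indeed, after that visit, every dummy crossed in round $t$ has $\varphi\le R+t-1$, and every agent reached in round $t$ has $\varphi\le R+t$. This follows by induction along the journey: $\varphi$ grows by at most one per vertex, and a dummy with $\varphi=R+t$ is excluded by $F_0$. Since $t\le H$, the claim holds.

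*Recursion.* Apply the induction hypothesis to $I\cup N$ with $q-1$, and to $O\cup N$ with $q$. These sets omit $v$ and $u$, respectively. Leave the agents of $N$ unranked, place all ranks in $I$ above all ranks in $O$, and take the union of the three cuts.

Property (a) is inherited. Property (b) holds from $I$ to $O$ by the triangle inequality. A journey avoiding $F_0$ cannot go from $I$ to $O$. If both its ends are in $I$, it stays in $I\cup N$. If both are in $O$, it stays in $O\cup N$. So the ranking is blocked.

The unranked agents in $N$ and the set $F_0$ cost at most $\mathrm{wt}(N)$ together. Adding the first recursive cost gives at most

$$(1+\epsilon)^{q-1}\mathrm{wt}(I\cup N)-\mathrm{wt}(I)\le\big((1+\epsilon)^q-1\big)\mathrm{wt}(I).$$

Adding the cost for $O\cup N=W\setminus I$ completes the induction. ∎

**Lemma A.6.** *Let $\mathcal A$ be a set of transmissions lying in a window of length $H$, of which $k_e$ use link $e$. Each $\alpha\in\mathcal A$ can be given a distribution on simple paths from $v_\alpha$ to $u_\alpha$ with at most $D$ links, so that the total expected load on each link $e$ is at most $30L^3(H+k_e)$.*

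*Proof.* Such paths exist because $\mathrm{dist}(v_\alpha,u_\alpha)\le H$. For link prices $l\ge0$, not all zero, let $d_\alpha$ be the least price of such a path, and put $\Theta=\sum_e(H+k_e)l_e$. By linear programming duality, it suffices to show that $\sum_\alpha d_\alpha\le30L^3\Theta$. We first prove that, for every $\tau>0$,

$$\#\{\alpha:d_\alpha\ge\tau\}\le20L^2\,\Theta/\tau.\tag{6}$$

Place $\nu_e=\lfloor l_eD/\tau\rfloor$ dummies on link $e$. If $d_\alpha\ge\tau$, then every return path has more than $D$ links or price at least $\tau$. In either case its subdivided length exceeds $D$, so $\mathsf d(v_\alpha,u_\alpha)>D$.

At most $\frac D{\tau H}\sum_ek_el_e$ transmissions use a link with $\nu_e\ge H$. Let $s$ be the number of the other transmissions with $d_\alpha\ge\tau$. Each of these has $\mathsf d(u_\alpha,v_\alpha)\le H$.

Suppose that $s>\sum_e\nu_e$. Give each agent weight $s/n$ plus the number of these $s$ transmissions incident to it. The total weight is less than $4s$, so Lemma A.5 applies with $w_0=s/n$. If $X$ is the unranked weight, then $X+|F|<s/2$.

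At least $s-X$ of the transmissions have both ends ranked. By (a) and (b), all of these are ascending. But $s-X>s/2+|F|>2|F|$, contrary to Lemma A.4. Thus $s\le\sum_e\nu_e\le\frac D\tau\sum_el_e$, and (6) follows.

For any linear order of the agents, either it or its reverse makes at least half of $\mathcal A$ ascending. Lemma A.4, with every link cut in every round, then gives $|\mathcal A|\le4Hn^2$. Also $d_\alpha\le\Theta/H$. Integrating (6) from $\Theta/(Hn^2)$ to $\Theta/H$ yields

$$\sum_\alpha d_\alpha\le4\Theta+20L^2\Theta\ln(n^2)\le30L^3\Theta.\qquad∎$$

### A.7. Completion of the Lower Bound

Assign each transmission to a window in which it lies, as follows.

- If $\delta_\alpha-\rho_\alpha\ge n$, use $(0,T]$.
- Otherwise let $H'$ be the least power of two that is at least $\delta_\alpha-\rho_\alpha$. Use $(jH',(j+2)H']$, where $j=\lfloor\rho_\alpha/H'\rfloor$.

There are at most $L-1$ values of $H'$, each at most $2T$. For each value, the windows have total length at most $2H'(T/H'+1)\le6T$. So all windows together have length at most $6LT$.

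Apply Lemma A.6 in each window. The total load on any link is at most

$$30L^3(6LT+K)\le210L^4T.$$

Every path for $\alpha$ has at most $80L^2(\delta_\alpha-\rho_\alpha)$ links. For the window $(0,T]$, this holds because the paths are simple.

Let $\pi_e$ be the average of the distributions of the $K$ transmissions on $e$. Then $K\,\mathrm{cong}(\pi)\le210L^4T$.

Fix a walk $e_1,\dots,e_K$ and a shift $i\in\{0,\dots,K-1\}$. Pair $e_j$ with round $1+((j+i)\bmod K)$. The resulting transmissions form at most two chains, so by (5) their intervals have total length at most $2T$. Averaging over $i$ gives $\sum_j\mathrm{len}_{e_j}\le160L^2T$. Since $L\ge4$,

$$\Lambda_K(G)\le210L^4T+160L^2T\le220L^4T.\qquad∎$$

### A.8. Proofs of Corollary 3.4 and Proposition 3.5

*Corollary 3.4.* Any $C$ rounds of the sequence simulate one round on $G$, which gives the upper bound. They also let the sequence run the hard program with $K'=\lfloor K/C\rfloor$ rounds. A protocol on the sequence is a protocol on $G$, so it needs at least $\Lambda_{K'}/(220L^4)$ rounds. Finally, $K\le2CK'$, and splitting walks gives $\Lambda_K\le2C\Lambda_{K'}$. ∎

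*Proposition 3.5.* Use $\sigma_\alpha=\theta_\alpha$ and $\mathcal F=\sum_\alpha\langle\gamma_\alpha,\sigma_\alpha\rangle$, with $\theta=0$ and independent standard Gaussian vectors $\gamma_\alpha$. Agent $u_\alpha$ must estimate $\gamma_\alpha$.

Fix a ranking that attains $\psi$, with $e_+$ ascending and $e_-$ descending links. List the $Ke_+$ ascending transmissions by nondecreasing rank of the receiver. Let $Y$ be the transcript on the descending links. Let $R$ contain the random coins and all inputs other than the listed vectors $\gamma_j$.

The estimate $\hat\gamma_j$ is a function of $(Y,R,\gamma_{<j})$. Independence and the Gaussian rate–distortion bound give

$$I(\gamma_j;Y\mid R,\gamma_{<j})\ge I(\gamma_j;\hat\gamma_j)\ge m\log_2(1/\varepsilon).$$

Summing over $j$ gives $e_-T\beta m\ge Ke_+m\log_2(1/\varepsilon)$. ∎

## Appendix B. Proof of Theorem 3.6

**The instance for part (a).** Choose a walk $i_0\to\cdots\to i_J$ that attains $\ell_J(G)$. Split the model coordinates into blocks $0,\dots,J$ of size $q=\lfloor d/(J+1)\rfloor$, leaving any remainder unused. Then $d\le2Kq$ and $q\ge20n^3K^2$. Write $e_{j,p}$ for the unit vectors of block $j$.

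- Agent $i_0$ has the samples $q^{-1/2}e_{0,p}$, with label $1$ and weight $\theta_p$.
- For $1\le j\le J$, agent $i_j$ has the samples $q^{-1/2}(e_{j,p}+e_{j-1,p'})$, with label $0$ and weight $[M_j]_{pp'}$.

Each group of samples contributes a Hessian of norm at most $2$. Consecutive agents on the walk differ, so groups held by one agent use disjoint blocks. This proves the Hessian bound.

**The unrolled objective.** Blocks $j+1,\dots,J$ receive input from earlier blocks only through block $j$ of $y_{i_{j+1}}$. We show by induction that block $j$ of $y^k$ vanishes for $k\le2j$, that block $j$ of $d^k$ and $s^k$ vanishes for $k<2j$, and that block $j$ of $d^{2j}$ and $s^{2j}$ is one vector $w_j$ located at $i_j$.

For $j=0$ this holds with $w_0=-q^{-1/2}\theta$. Given the statement for $j$, (2) shows that block $j$ of $y^{2j+1}$ is $-\eta w_j$ at $i_j$ and zero elsewhere. At any agent $v\ne i_j$, block $j$ of $d_v^{2j+1}$ is therefore zero, and block $j$ of $y_v^{2j+2}$ equals

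$$-\eta\big(a^{2j+1}_{vi_j}+b^{2j}_{vi_j}\big)w_j.$$

So later blocks first receive input at step $2j+2$, and the statement holds for $j+1$ with

$$w_{j+1}=-\frac\eta q\big(a^{2j+1}_{i_{j+1}i_j}+b^{2j}_{i_{j+1}i_j}\big)M_{j+1}w_j.$$

Place one validation sample $e_{J,1}$, with label $1$, at $i_J$ if $K=2J+1$, and at an out-neighbor of $i_J$ if $K=2J+2$. For a constant $\kappa\ne0$,

$$\mathcal F_K=\frac1{2n}\big(\kappa\langle e_1,M_J\cdots M_1\theta\rangle-1\big)^2.$$

Put $z_J=M_J^\top e_1$ and $z_j=M_j^\top z_{j+1}$. Shrink $\Omega$ so that the residual is nonzero. Then $\nabla_\theta\mathcal F_K$ is a nonzero scalar multiple of $z_1$, so a correct protocol has

$$\mathrm{unc}_{i_0}^T(z_1)\le1.\tag{7}$$

**The round bound.** Let $\tau_j=\sum_{p=j}^J\mathrm{dist}(i_p,i_{p-1})$. Suppose that $T<\tau_1$, and add idle rounds so that $T=\tau_1-1\le nK$. Then $S\le4n^3K^2q$. We show by downward induction on $j$ that

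$$\mathrm{unc}_{i_{j-1}}^{\tau_j-1}(z_j)>q/2.$$

For $j=J$, perturbations of the first row of $M_J$ cannot affect $i_{J-1}$ before round $\tau_J$, so the uncertainty is $q$.

For $j<J$, apply Lemma A.1 to $P=M_j^\top$, $h=z_{j+1}$ and $t=\tau_{j+1}-1$. It gives a space of dimension at least $q-2S/q>q/2$ on which $Dz_j$ is injective and which disturbs no message through round $\tau_{j+1}$. A disturbance needs a further $\mathrm{dist}(i_j,i_{j-1})$ rounds to reach $i_{j-1}$. This proves the induction step.

The case $j=1$ contradicts (7). Hence $T\ge\tau_1=\ell_J(G)$.

**Part (b).** The only nonlocal operations in a reverse step of (2) are multiplications by $(A^k)^\top$ and $(B^k)^\top$. Each agent knows its column of $B^k$. It therefore suffices for every agent to send its two cotangents and its row of $A^k$ to all agents. These are three all-to-all broadcasts of packets with at most $d$ coordinates.

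We use random linear network coding (Ho et al., 2006; Haeupler, 2011). For $2n-2$ rounds, each agent broadcasts a Gaussian random combination of its own packet and everything it has received. It attaches the $n\le d$ coefficients that express this combination in the original packets.

In the time-expanded network, give each source packet and each broadcast capacity one, and give local storage infinite capacity. Deleting fewer than $n$ unit-capacity elements leaves at least one source and at least $n-1$ untouched rounds. By strong connectivity, the set of agents reached from that source grows in each untouched round until it contains all agents.

By max-flow min-cut, each agent therefore has routes from all $n$ sources that share no broadcast. Forwarding along these routes is a choice of coefficients that gives it rank $n$. Some minor is thus a nonzero polynomial in the random coefficients, and is nonzero almost surely.

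All agents decode with probability one. The total number of rounds is at most $K+3(2n-2)K\le6nK$. ∎
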